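# Greedy k-means++ Beyond the Worst Case: A Constant Ratio without Separation and a Tight Ratio with It

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy k-means++ draws $\ell\ge2$ candidates in each step and keeps the one that lowers the cost most. Chen et al. (NeurIPS 2025) bounded its approximation ratio by $O((\ln\ln k)^2)$ for $\ell=\ln k+\Theta(1)$. They assumed clusters of similar sizes, exponential tails, and distances between clusters that are all of order $k^\theta$ times the cluster radius. They asked whether a constant number of candidates helps and whether a better ratio is possible.

We answer both questions. The ratio is $O(\ell^3)$, independently of $k$, whenever the clusters are balanced and have a bounded moment of some order above two. Nothing is assumed about their positions. In particular, two candidates give a constant approximation. For exponential tails and separation $\mathrm{poly}(\ell\ln k)$, we improve the bound to $O(\ln^2\ell)$ and show that this is tight. At the same separation, the ratio is $O(1)$ for spherical Gaussian clusters of dimension at least $\ln\ell$.

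## 1 Introduction

The k-means problem asks for $k$ centers that minimize the sum of squared distances from the input points to their nearest centers. It is usually solved by Lloyd's heuristic, whose outcome depends on the initial seeds. The k-means++ method of Arthur and Vassilvitskii [2007] draws each seed with probability proportional to its current cost. Its expected approximation ratio is $\Theta(\ln k)$.

Scikit-learn uses a variant, *greedy k-means++*, which draws $\ell$ candidates per step and keeps the best one. The variant does better in experiments but worse in the worst case. Bhattacharya et al. [2020] proved a lower bound of $\Omega(\ell\ln k)$. Grunau et al. [2023] proved an upper bound of $O(\ell^3\ln^3k)$ and a nearly matching lower bound.

Bamas et al. [2024] proposed analyzing the greedy algorithm beyond the worst case. Chen et al. [2025] did so for *EWW instances*, whose optimal clusters have three properties:

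- The distance of a point to its cluster center is exponentially distributed with mean $b$.
- The smallest distance between two centers is $k^\theta b$, for a constant $\theta>0$.
- The cluster sizes agree up to a constant factor, and so do the distances between centers.

Their main theorem is an $O((\ln\ln k)^2)$ bound for $\ell=\ln k+\Theta(1)$, which they extend to sub-exponential tails. They contrast it with an $\Omega(\ln k)$ bound for k-means++ when $\theta\le1/2$. To our knowledge, theirs is the best earlier guarantee for the greedy algorithm on such inputs.

### 1.1 Our Results and Contributions

All our results concern the unmodified algorithm with exactly $k$ seeds.

**Theoretical challenge.** Call a cluster *covered* once it contains a seed. One would like to say that a candidate from an uncovered cluster always beats a candidate from a covered one. Lemma 3 of Chen et al. argues in this way, but its comparison counts only the saving inside the candidate's own cluster. A point slightly closer than the existing seeds to $u$ clusters at distance $d$ can save order $udb\cdot n/k$. This exceeds the $d^2n/k$ saved by covering a new cluster when $ub\gg d$.

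Our main task is to show that such points are rare. We use none of the lemmas of Chen et al., and their bound follows as a special case of Theorem 2.

**Main theoretical results.** In the table, the clusters are balanced and of comparable radius, and distances are measured in cluster radii.

| Result | Clusters | Distances between centers | Candidates | Ratio |
|---|---|---|---|---|
| Chen et al. | exponential tails | all $\Theta(k^\theta)$ | $\ln k+\Theta(1)$ | $O((\ln\ln k)^2)$ |
| Corollary 1 | one moment above the second | arbitrary | any $\ell\ge2$ | $O(\ell^3)$ |
| Theorem 2 | exponential tails | at least $\mathrm{poly}(\ell\ln k)$ | any $\ell\ge2$ | $O(\ln^2\ell)$ |
| Corollary 2 | spherical Gaussian, dimension $\ge\ln\ell$ | at least $\mathrm{poly}(\ell\ln k)$ | any $\ell\ge2$ | $O(1)$ |

Thus a second candidate already brings the ratio down to $O(1)$ on EWW instances. The constant ratio persists with polynomial tails and overlapping clusters.

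Theorem 3 shows that $\ln^2\ell$ is the correct order for exponential tails. So the bound of Chen et al. is tight at $\ell=\ln k$ for these tails, and a constant ratio requires fewer candidates. For their spherical Gaussian instances, the ratio is constant even at $\ell=\ln k$.

**Analysis overview.** A potential argument reduces both upper bounds to controlling the points of covered clusters that would still lower the cost substantially.

Without separation, we catch these points in a small number of balls that contain no seed. A fixed region of large mass is unlikely to stay free of seeds, because all $\ell$ candidates sometimes fall inside it. A counting argument extends this to the random balls at hand.

With separation, we exchange the seed of a cluster for another point of the same cluster. This bounds what a second seed could save in terms of small decreases in the distances of points to the seeds. We then show that these small decreases add up to little over the whole run.

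### 1.2 Other Related Work

Bamas et al. [2024] analyze a different algorithm, $D^\alpha$ seeding with $\alpha>2$. It has a constant ratio under a moment condition when the variances are comparable and the cluster sizes have boundedly many orders of magnitude. Corollary 1 is the analogue for the greedy algorithm on balanced clusters. They also give a well-behaved instance on which the greedy algorithm has ratio $\Omega((\ln\ln\ell)^2)$ (Theorem 4 of their arXiv version). Theorem 3 raises this to the tight order.

Constant ratios are also known when local search follows the seeding [Lattanzi and Sohler, 2019, Choo et al., 2020], and with constant probability when $k$ is random [Rozhoň, 2026]. Kaplan and Naori [2026] and Reddy [2026] refine the worst-case bounds for $\ell=1$.

We borrow several tools:

- Observation 1 and Lemma 1(a) follow Arthur and Vassilvitskii [2007].
- The potential $\Psi$ in Lemma 2 is a variant of the one in Dasgupta [2013]. Grunau et al. [2023] adapted this style of analysis to the greedy rule, and their split into easy and hard steps underlies Lemma 4.
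- The counting in Lemma 3 is in the spirit of $\varepsilon$-nets [Haussler and Welzl, 1987] and sample compression [Littlestone and Warmuth, 1986].
- The cores in Section 4 correspond to the concentration balls of Chen et al.

### 1.3 Organization

Section 2 fixes the notation. Sections 3 and 4 prove the upper bounds without and with separation, and Section 5 proves the lower bound. Three routine verifications appear in Appendix A.

## 2 Preliminaries

**k-Means Clustering.** The input $X$ is a multiset of $n$ points in $\mathbb R^m$. To include exact exponential and Gaussian laws, we also allow $X$ to be a measure of total mass $n$. In that case $|\cdot|$ denotes mass and sums over points are integrals.

Write $\varphi(A,S)=\sum_{x\in A}\min_{s\in S}\|x-s\|^2$ and $\mathsf{OPT}=\min_{|S|=k}\varphi(X,S)$. Throughout, $k\ge3$, $\ell\ge2$ and $\mathsf{OPT}>0$.

**Algorithm 1 (Greedy k-means++).** Start with $S_0=\emptyset$. For $t=0,\dots,k-1$:

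1. Draw $\ell$ independent candidates from $p_t$. Here $p_0$ is uniform on $X$, and $p_t(A)=\varphi(A,S_t)/\varphi(X,S_t)$ for $t\ge1$.
2. Let $s_t$ be a candidate minimizing $\varphi(X,S_t\cup\{s_t\})$, with ties broken arbitrarily.
3. Set $S_{t+1}=S_t\cup\{s_t\}$.

The symbols $\mathbb E_t$ and $\Pr_t$ denote conditioning on the history before step $t$.

**Clusters.** Fix any partition of $X$ into nonempty clusters $C_1,\dots,C_k$, with centroids $\mu_i$. Let $\nu$ be the measure that is uniform on each cluster and gives each cluster mass $1$. For $x\in C_i$, put $z(x)=\|x-\mu_i\|$ and
$$c(x)=\varphi(C_i,\{x\})=|C_i|\Big(z(x)^2+\int_{C_i}z^2\,d\nu\Big).$$
Let $M_\ell=\max_i\mathbb E\max_{j\le\ell}z(x_j)^2$, where $x_1,\dots,x_\ell$ are independent and uniform in $C_i$.

**Definition 1 (Scale).** A number $\tau>0$ is a *scale* of the partition if $\int_{C_i}c\ln(e+c/\tau)\,d\nu\le\tau$ for every $i$.

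We fix a scale $\tau$. In particular, $\int_{C_i}c\,d\nu\le\tau$.

**Costs and gains.** For $t\ge1$, let $D_t(y)$ be the distance from $y$ to $S_t$. Put
$$\Phi_t=\varphi(X,S_t),\qquad F_t(i)=\varphi(C_i,S_t),\qquad f_t(x)=|C_i|\,D_t(x)^2\quad(x\in C_i).$$
Thus $p_t$ has density $f_t/\Phi_t$ with respect to $\nu$. The *gain* of $x$ is
$$g_t(x)=\sum_{y\in X}\big(D_t(y)^2-\|y-x\|^2\big)_+ .$$
It is non-increasing in $t$, and $s_t$ is a candidate of largest gain.

A step is *wasted* if its seed lies in a cluster that is already covered. Before step $t$, let $w_t$ be the number of wasted steps, $u_t$ the number of uncovered clusters, and $H_t$ the cost of the covered clusters. With $r_t=k-t$, we have $u_t=r_t+w_t$.

For $x\in C_i$, let $Y_t(x)=\min\{F_t(i),c(x)\}$, where $F_0(i)=\infty$. This bounds the cost of $C_i$ after $x$ is added. Put
$$Y_t=Y_t(s_t),\qquad V_t=k\tau+\sum_{t'<t}Y_{t'}.$$
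Then $V_t$ is non-decreasing and $H_t+k\tau\le V_t$.

**Observation 1.** *For $t\ge1$ and $x\in C_i$,*
$$f_t(x)\le2F_t(i)+2c(x),\qquad F_t(i)\le2f_t(x)+2c(x),\qquad g_t(x)\ge F_t(i)-Y_t(x).$$

*Proof.* Sum $D_t(x)^2\le2D_t(y)^2+2\|x-y\|^2$ over $y\in C_i$, and do the same with $x$ and $y$ exchanged in this inequality. The last bound counts only the saving on $C_i$. □

**Observation 2.** *Let $\alpha>2$. If $|C_i|\le\lambda n/k$ and $\int_{C_i}z^\alpha d\nu\le\lambda\sigma^\alpha$ for all $i$, then $An\sigma^2/k$ is a scale for some $A\ge1$ depending only on $\lambda$ and $\alpha$.*

*Proof.* The function $\tilde c=ck/(n\sigma^2)$ has a bounded moment of order $\alpha/2>1$ on each cluster. Take $A\ge1$ to be an upper bound on all the integrals $\int_{C_i}\tilde c\ln(e+\tilde c)\,d\nu$. □

**Observation 3.** *In every run, summing over $1\le t<k$, we have $\sum_{t:\,w_t>r_t}1/u_t\le1$ and $\sum_tw_t/u_t^2\le3$.*

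*Proof.* The steps with $w_t>r_t$ are the last $j$ steps, for some $j\ge0$. In these steps $u_t\ge w_t>j$. In all earlier steps $w_t\le j+1\le r_t$, and $\sum_{r\ge j+1}(j+1)/r^2\le2$. □

**Lemma 1.**

*(a) If $x\sim p_t$ and $\psi\ge0$ is non-decreasing, then $\mathbb E_t[Y_t(x)\psi(Y_t(x))]\le4\max_i\int_{C_i}c\,\psi(c)\,d\nu$.*

*(b) $\mathbb EV_k\le(4\ell+1)k\tau$.*

*(c) If $|C_i|\le\lambda n/k$ for all $i$, then $\mathbb EV_k\le k\tau+20\lambda nM_\ell$.*

*Proof.* Conditioned on $x\in C_i$, the density of $x$ is at most $2+2c/F_t(i)$, by Observation 1. Since $(2+2c/F)\min\{F,c\}\le4c$, part (a) follows. Summing over the $\ell$ candidates with $\psi=1$ gives (b).

For (c), let $M=2\lambda nM_\ell/k$. The maximum of $c$ over $\ell$ uniform points of $C_i$ has mean at most $M$, so it is at most $2M$ with probability at least $1/2$. Restricting to the event that exactly one of the points has $c>2M$ gives
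$$M\ge\frac\ell2\int_{C_i}c\,\mathbf 1[c>2M]\,d\nu .$$
Part (a) with $\psi(v)=\mathbf 1[v>2M]$ now gives $\mathbb EY_t\le2M+8M$. □

## 3 Approximation Guarantee without Separation

**Theorem 1.** *If some partition of $X$ into $k$ clusters has scale $\tau$, then greedy k-means++ with $\ell\ge2$ candidates has expected cost $O(\ell^3k\tau)$. The implied constant is absolute.*

Observation 2 turns this into an approximation ratio.

**Corollary 1.** *Fix $\lambda\ge1$ and $\alpha>2$, and let $\sigma^2=\mathsf{OPT}/n$. Suppose that every optimal cluster has size at most $\lambda n/k$ and satisfies $\int_{C_i}z^\alpha d\nu\le\lambda\sigma^\alpha$. Then the expected approximation ratio is $O(\ell^3)$. In particular, it is $O(1)$ for every constant $\ell\ge2$, on these instances and hence on all EWW instances.*

**Proof Outlines.** Lemma 2 shows that wasted steps are harmless unless their seed has a large gain. Lemma 3 shows that points with a large gain carry little of the covered cost late in the run.

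**Definition 2 (Diverted Steps).** For $1\le t<k$, let $\epsilon_t\in(0,1/8]$ be determined before step $t$, with $\sum_t\epsilon_t/u_t\le1$ in every run. Let $B_t$ be the set of points $x$ in covered clusters with $g_t(x)>\epsilon_t\Phi_t/u_t$. Step $t$ is *diverted* if $s_t\in B_t$, and *active* if $\Phi_t>40V_t$. Let $N$ be the number of diverted steps.

**Lemma 2 (Reduction Lemma).** *Both of the following bounds hold:*

*(a)* $\displaystyle\mathbb E\Phi_k\le O(\mathbb EV_k)+\ell\,\mathbb E\sum_{t\text{ active}}\varphi(B_t,S_t)/u_t$.

*(b)* $\displaystyle\mathbb E\Phi_k\le O(\mathbb EV_k)+2\,\mathbb E\big[N\cdot\max_iF_k(i)\cdot\mathbf 1[\Phi_k\ge k\tau]\big]$.

*Proof.* By monotonicity, the active steps are $1,\dots,T-1$ for a stopping time $T\le k$.

*Progress in one step.* The seed gains at least as much as the first candidate. Observation 1, Lemma 1(a), and Cauchy–Schwarz over the uncovered clusters give
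$$\mathbb E_tg_t(s_t)\ge\sum_i\frac{F_t(i)^2}{\Phi_t}-4\tau\ge\frac{(\Phi_t-H_t)^2}{u_t\Phi_t}-4\tau\ge\frac{\Phi_t-4V_t}{u_t}.\tag{1}$$

The quantity $\Theta_t=V_t\min\{1,V_t/\Phi_t\}$ is non-decreasing and at most $V_k$. In an active step, $\Theta_t=V_t^2/\Phi_t$ and $\Theta_{t+1}\ge\Theta_t(1+g_t(s_t)/\Phi_t)$. By (1), its expected increase is then at least $\Theta_t/(2u_t)$. Hence
$$\mathbb E\sum_{t\text{ active}}\frac{V_t^2}{u_t\Phi_t}\le2\,\mathbb EV_k.\tag{2}$$

*Wasted steps that are not diverted.* Consider an active step. Let $\gamma=\epsilon_t\Phi_t/u_t$, and let $\zeta$ be the probability that a candidate has gain at most $\gamma$. Such a point satisfies $f_t\le2\gamma+4c$, by Observation 1. Integrating this over the uncovered clusters gives
$$\zeta\le\frac{H_t+u_t(2\gamma+4\tau)}{\Phi_t}\le\frac{4V_t}{\Phi_t}+2\epsilon_t\le\frac12 .$$

If the step is wasted but not diverted, then one candidate lies in a covered cluster and all the others have gain at most $\gamma$. Since $\ell\ge2$, this has probability at most $\ell\zeta^{\ell-1}H_t/\Phi_t\le2\zeta V_t/\Phi_t$. By (2) and the condition on $\epsilon_t$,
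$$\mathbb E\sum_{t\text{ active}}\Pr\nolimits_t[\text{wasted, not diverted}]\,\frac{\Phi_t}{u_t}\le\mathbb E\sum_{t\text{ active}}\Big(\frac{8V_t^2}{u_t\Phi_t}+\frac{4\epsilon_tV_t}{u_t}\Big)\le20\,\mathbb EV_k.\tag{3}$$

*The potential.* For (a), we *charge* all wasted steps. For (b), we charge only those that are not diverted. Let $w'_t\le w_t$ count the charged steps before $t$. Put $\Psi_t=w'_t\Phi_t/u_t$, with $\Psi_t=0$ if $w_t'=0$. Then $\Psi_1=0$.

If $t<k$ and $w'_t\ge1$, then $u_t\ge2$. Using $u_{t+1}\ge u_t-1$ and (1),
$$\mathbb E_t\Big[\frac{w'_t\Phi_{t+1}}{u_{t+1}}\Big]-\Psi_t\le\frac{w'_t}{u_t-1}\Big(\frac{\Phi_t}{u_t}-\mathbb E_tg_t(s_t)\Big)\le\frac{8w_tV_t}{u_t^2}.$$
A charged step leaves $u_t$ unchanged and adds at most a further $\Phi_t/u_t$ to the potential. By Observation 3,
$$\mathbb E\Psi_T\le24\,\mathbb EV_k+\mathbb E\sum_{t\text{ active}}\Pr\nolimits_t[\text{charged}]\,\frac{\Phi_t}{u_t}.\tag{4}$$

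*Conclusion.* Runs with $\Phi_k\le40V_k$ contribute $O(\mathbb EV_k)$. In every other run, $T=k$, $\Phi_k\ge k\tau$, and the uncovered clusters carry more than half of $\Phi_k$. So $w_k=u_k\ge1$ and $\Phi_k/u_k\le2\max_iF_k(i)$.

For (a), such a run has $\Phi_k=\Psi_k$. A step is diverted with probability at most $\ell\varphi(B_t,S_t)/\Phi_t$, so (3) and (4) give the claim. For (b), such a run has $\Phi_k=\Psi_k+N\Phi_k/u_k$, and (3) and (4) apply again. □

For $L\ge1$, define
$$\Gamma(L)=\int_Xc\,\mathbf 1[c>L\tau]\,d\nu+\sum_{t<k}Y_t\,\mathbf 1[Y_t>L\tau].$$

**Lemma 3 (Empty Ball Lemma).** *Fix $1\le t<k$, an integer $q\ge1$, and $L\ge1$. If $\Phi_t\ge k\tau$, let $B$ be the set of points in covered clusters with $g_t(x)\ge8\Phi_t/q$. Otherwise let $B=\emptyset$. Then*
$$\mathbb E\,\varphi(B,S_t)\le80Lk\tau\sqrt\ell\,(q/k)^{1/(4\ell)}+12\,\mathbb E\Gamma(L).$$

*Proof.* We always have $\varphi(B,S_t)\le\sum_{t'}Y_{t'}\le Lk\tau+\Gamma(L)$, so assume $q<k$. Put $\eta=(q/k)^{1/(4\ell)}$. Let $X'$ be the union of the clusters covered by $S_t$.

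*Step 1: a few empty balls catch $B$.* Let $\pi_i$ be the probability measure on $C_i$ proportional to $(\tau+c)\,d\nu$. Its normalizing constant is at most $2\tau$. Observation 1 gives $f_t\le2(F_t(i)+\tau)(\tau+c)/\tau$, so $f_t\,d\nu\le4(F_t(i)+\tau)\,d\pi_i$ on $C_i$. Therefore the probability measure
$$\pi=\sum_i\frac{F_t(i)+\tau}{\Phi_t+k\tau}\,\pi_i$$
is at least $p_t/8$ whenever $\Phi_t\ge k\tau$.

Independently of the algorithm, draw a table of independent points $y_{ij}\sim\pi_i$, for $i\le k$ and $j\le q$. After the run, draw multinomial counts $q_1,\dots,q_k$ with sum $q$, using the mixture weights of $\pi$. List the points $y_{ij}$ with $j\le q_i$ in lexicographic order as $y_1,\dots,y_q$. Given the run, this multiset is distributed as $q$ independent samples from $\pi$.

Let $P_j$ be the open ball of radius $D_t(y_j)$ about $y_j$, and let $W=\bigcup_jP_j$. The set $W$ contains no seed of $S_t$.

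For $x\in B$, the points $y$ with $\|y-x\|<D_t(y)$ have total cost at least $g_t(x)$. Their $\pi$-measure is therefore at least $1/q$. So, given the run, $x\in W$ with probability at least $1-1/e$. Hence
$$\mathbb E\,\varphi(B,S_t)\le2\,\mathbb E\,\varphi(W\cap X',S_t).\tag{5}$$

*Step 2: rounding the balls.* Start with $A_0=\emptyset$. For $j=1,\dots,q$, put
$$v_j=\nu(P_j\setminus A_{j-1}),\qquad a_j=\max\{0,\lceil v_j\rceil-1\}.$$
If $a_j=0$, set $A_j=A_{j-1}$. Otherwise, obtain $A_j$ by adding to $A_{j-1}$ the smallest closed ball about $y_j$ that adds $\nu$-mass at least $a_j$. Since $a_j<v_j$, this ball lies in $P_j$.

In both cases $\nu(P_j\setminus A_j)\le1$. So $A=A_q$ satisfies $A\subseteq W$ and $\nu(W\setminus A)\le q$.

The set $A$ is determined by the table, the counts $(q_i)$, and the integers $(a_j)$. Moreover, $\sum_ja_j\le\nu(X)=k$. Given the table, $A$ therefore belongs to a fixed family of at most $\binom{k+q}{q}^2$ sets.

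*Step 3: the set $A$ was rarely sampled.* For any fixed set $A'$, step $t'$ places a seed in $A'$ with probability at least $p_{t'}(A')^\ell$. Since $(1-v)e^v\le1$, induction on $t$ gives
$$\mathbb E\Big[\mathbf 1[S_t\cap A'=\emptyset]\,\exp\Big(\sum_{t'<t}p_{t'}(A')^\ell\Big)\Big]\le1.$$
Condition on the table, sum over the family, and apply Jensen's inequality. As $S_t\cap A=\emptyset$, we obtain
$$\mathbb E\sum_{t'<t}p_{t'}(A)^\ell\le2\ln\binom{k+q}q\le2q\ln\frac{2ek}q\le4k\sqrt{q/k}.$$
Hölder's inequality then gives
$$\mathbb E\sum_{t'<t}p_{t'}(A)\le2k\eta^2.\tag{6}$$

*Step 4: from sampling probability to cost.* Let $\beta=f_t/(2f_t+2c)$, with $\beta=0$ where $f_t=0$. Consider a step $1\le t'<t$. By Observation 1 and $f_{t'}\ge f_t$, the density of a candidate conditioned on lying in $C_i$ is at least $\beta$. The same holds for $t'=0$. With $e_i=\sum_{t'<t}p_{t'}(C_i)$, it follows that
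$$\sum_ie_i\int_{A\cap C_i}\beta\,d\nu\le\sum_{t'<t}p_{t'}(A).\tag{7}$$

Let $h=\eta/\sqrt\ell$. If $C_i$ is covered and $e_i\le h$, then $C_i$ received a candidate in a step $t'$ with $p_0(C_i)+\dots+p_{t'}(C_i)\le h$. The expected number of such candidates is at most $\ell h$. Applying (6) and (7) to the clusters with $e_i>h$, we get
$$\mathbb E\int_{W\cap X'}\beta\,d\nu\le q+k\ell h+2k\eta^2/h\le4k\sqrt\ell\,\eta .$$

Finally, on $C_i$ we have $f_t=\beta(2f_t+2c)\le\beta(4F_t(i)+6c)$. If $C_i$ was first covered in step $t'<t$, then $F_t(i)\le Y_{t'}$. Splitting $Y_{t'}$ and $c$ at the level $L\tau$ gives
$$\varphi(W\cap X',S_t)\le10L\tau\int_{W\cap X'}\beta\,d\nu+6\Gamma(L).$$
The lemma now follows from (5). □

*Proof of Theorem 1.* Take $\epsilon_t=\frac18\sqrt{u_t/k}$. This is allowed, because $\sum_t\epsilon_t/u_t\le\frac18\sum_{r<k}(rk)^{-1/2}\le1$. We apply Lemma 2(a).

By Observation 3, the steps with $w_t>r_t$ contribute at most $\ell\,\mathbb EV_k$. This is $O(\ell^2k\tau)$ by Lemma 1(b).

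In any other active step, $u_t\le2r$, where $r=r_t$. Every point of $B_t$ then has gain at least $\Phi_t/(8\sqrt{2rk})$. Apply Lemma 3 with $q=\lceil91\sqrt{rk}\,\rceil$ and $L=L_r=(k/r)^{1/(16\ell)}$. Since $(q/k)^{1/(4\ell)}\le2(r/k)^{1/(8\ell)}$, these steps contribute at most
$$\ell\sum_{r=1}^{k-1}\frac1r\Big(160\,k\tau\sqrt\ell\,(r/k)^{1/(16\ell)}+12\,\mathbb E\Gamma(L_r)\Big).$$

The first part is $O(\ell^{5/2}k\tau)$, because $\sum_{r<k}r^{-1}(r/k)^{1/(16\ell)}\le16\ell$.

For the second part, note that $v>L_r\tau$ means $r>k(\tau/v)^{16\ell}$. So for every $v>0$,
$$\sum_{r<k}\frac1r\,\mathbf 1[v>L_r\tau]\le17\ell\ln(e+v/\tau).$$
Lemma 1(a), summed over the candidates, gives $\mathbb E[Y_t\ln(e+Y_t/\tau)]\le4\ell\tau$. Together with Definition 1, this yields $\sum_r\mathbb E\Gamma(L_r)/r\le17\ell(1+4\ell)k\tau$. The total is $O(\ell^3k\tau)$. □

## 4 Approximation Guarantee with Separation

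**Definition 3 (Light Partition).** Let $\lambda\ge1$ and $b>0$. The partition is *$(\lambda,b)$-light* if, for all $i$ and all $h\ge0$,
$$\frac n{\lambda k}\le|C_i|\le\frac{\lambda n}k,\qquad\nu\{x\in C_i:z(x)>h\}\le\lambda e^{-h/b},\qquad\int_{C_i}z^2d\nu\ge\frac{b^2}\lambda .$$

Let $d=\min_{i\ne j}\|\mu_i-\mu_j\|$. In this section, implied constants may depend on $\lambda$.

**Theorem 2.** *There are an absolute constant $\kappa$ and a constant $\kappa'=\kappa'(\lambda)$ with the following property. If $X$ has a $(\lambda,b)$-light partition with $d\ge\kappa'(\ell\ln k)^\kappa b$, then greedy k-means++ with $\ell\ge2$ candidates has expected approximation ratio*
$$O(1+M_\ell/b^2)=O(\ln^2\ell).$$

On EWW instances with $k$ large, this covers all $2\le\ell\le k^{\theta/(2\kappa)}$. The theorem needs no upper bound on the distances between clusters.

**Corollary 2.** *Suppose that the clusters are Gaussian, with covariance traces in $[b^2/\lambda,b^2]$, and with sizes and separation as in Theorem 2. Then the ratio is $O(\ln\ell)$. If the Gaussians are spherical in $\mathbb R^m$, it is $O(1+(\ln\ell)/m)$.*

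If all distances between centers agree up to a constant factor, a volume argument forces $m=\Omega(\ln k)$. So the spherical Gaussian instances of Chen et al. have ratio $O(1)$ at $\ell=\ln k$. The calculation for the corollary is in Appendix A.

**Proof Outlines.** We use Lemma 2(b) with $\epsilon_t=1/(8\ln k)$. If the farthest centroid ends at distance about $R$ from the seeds, each diverted step costs $O(R^2)$ in the units below. We bound the number of diverted steps by $k/R^{2+1/18}$, up to powers of $\ell\ln(kR)$, and then sum over dyadic values of $R$.

Rescale lengths and masses so that $b=1$ and $n=k$. By Observation 2, we may take $1\le\tau=O(1)$. The tail condition gives $\int_{C_i}(1+z^2)\mathbf 1[z>h]\,d\nu=O(e^{-h/2})$. By Observation 1,
$$p_t\{x:z(x)>h\}=O(e^{-h/2})\qquad\text{if }t=0\text{ or }\Phi_t\ge k.\tag{8}$$
Write $R_t=\max_iD_t(\mu_i)$. This is non-increasing in $t$.

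**Lemma 4.** *Let $\rho\ge4\ln(2\lambda)$ and $1\le t\le t+j\le k$. If $R_t\ge\rho$, then $\Phi_t\ge\rho^2/(8\lambda)$. Moreover,*
$$\Pr\nolimits_t[R_{t+j}\ge\rho]\le k^2\exp\Big(-\frac{j\rho^2}{8\lambda\Phi_t}\Big).$$

*Proof.* Fix $i$, and put $\gamma=\rho^2/(8\lambda)$. The set $A=\{x\in C_i:z(x)\le\rho/4\}$ has $|A|\ge1/(2\lambda)$. Call $i$ *alive* at time $t'$ if $D_{t'}(\mu_i)\ge\rho$.

While $i$ is alive, the points of $A$ are at distance at least $3\rho/4$ from the seeds and at most $\rho/2$ from each other. So $A$ costs at least $\gamma$, and every point of $A$ has gain at least $\gamma$. This proves the first claim.

Let $Z_{t'}=\Phi_{t'}\mathbf 1[i\text{ alive at }t']$. In a step where $i$ is alive, reveal all candidates except the first. If one of them has gain at least $\gamma$, then $Z$ drops by at least $\gamma$. Otherwise, with probability at least $\gamma/\Phi_{t'}$, the first candidate lies in $A$ and wins, and $Z$ drops to zero.

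In either case the expected drop is at least $\gamma$. Hence $\mathbb E_{t'}Z_{t'+1}\le(1-\gamma/\Phi_t)Z_{t'}$ for $t'\ge t$. By Markov's inequality, $i$ is alive at time $t+j$ with probability at most $(\Phi_t/\gamma)e^{-j\gamma/\Phi_t}$.

If $\Phi_t/\gamma\le k$, a union bound over $i$ finishes the proof. Otherwise the claimed bound exceeds $1$. □

Now fix $R\ge d/4$ and put
$$\delta=20\ln(kR),\qquad a=R^{1/18},\qquad\rho=a^2R.$$
For $\kappa$ and $\kappa'$ large, we have $R\ge\max\{\ell,4\ln(2\lambda)\}$ and $a^2\ge8\lambda\delta$. The notation $\tilde O$ hides a power of $\ell\ln(kR)$ whose exponent is absolute and does not depend on $\kappa$.

**Definition 4 (Cores and Good Times).** The *core* of $C_i$ is $K_i=\{x\in C_i:z(x)\le\delta\}$. A time $t\in\{1,\dots,k\}$ is *good* if every seed in $S_t$ is a core point and
$$\Phi_{t'}\ge\max\Big\{k,\ \frac{r_{t'}R^2}{4\lambda\delta}\Big\}\qquad\text{for all }1\le t'\le t.$$

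The good times form an initial segment, and whether $t$ is good is known before step $t$. By (8) with $h=\delta$, and by Lemma 4 with radius $R$ and $j=r_t$ for each $t$,
$$\Pr[\Phi_k\ge k,\ R_k\ge R,\ k\text{ not good}]=O\big((k\ell+k^3)(kR)^{-10}\big)=O\big((kR)^{-7}\big).\tag{9}$$
At a good time $t<k$ we have $H_t=O(k\delta^2)$. Therefore
$$\Pr\nolimits_t[\text{wasted}]=\tilde O\Big(\frac k{\Phi_t}\Big),\qquad\frac1{\Phi_t}=\tilde O\Big(\frac1{r_tR^2}\Big),\qquad\sum_{t<k\text{ good}}\frac1{\Phi_t}=\tilde O(R^{-2}).\tag{10}$$

Call a step $t\ge1$ *fresh* if $s_t\in K_i$ for a cluster with $D_t(\mu_i)\ge10\delta$. For such a step, let $\xi_t=\int_{K_i}g_{t+1}\,d\nu$ be the gain left in that core. For other steps, let $\xi_t=0$. Define the truncated gain
$$\chi_t(x)=\sum_{y\in X}2D_t(y)\min\big\{2\delta,\ (D_t(y)-\|y-x\|)_+\big\}.$$

**Lemma 5 (Exchange Lemma).** *For $1\le t<k$, we have $\mathbb E_t\xi_t\le3\,\mathbb E_t\chi_t(s_t)$.*

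*Proof.* Fix $i$ with $D_t(\mu_i)\ge10\delta$, and let $x,s\in K_i$. Write $g(x\mid s)$ for the gain of $x$ with respect to $S_t\cup\{s\}$. Since $\|x-s\|\le2\delta$, adding $x$ after $s$ shortens each distance by at most $2\delta$. So $g(x\mid s)\le\chi_t(x)$, and likewise $g(s\mid x)\le\chi_t(s)$. Also,
$$g_t(s)+g(x\mid s)=g_t(x)+g(s\mid x).$$

Let $\omega$ be the density of $s_t$ with respect to $\nu$. For any rule for breaking ties,
$$\frac{\ell f_t(x)}{\Phi_t}\,p_t\{g_t<g_t(x)\}^{\ell-1}\le\omega(x)\le\frac{\ell f_t(x)}{\Phi_t}\,p_t\{g_t\le g_t(x)\}^{\ell-1}.$$

If $g_t(x)\le g_t(s)$, then $g(x\mid s)\le g(s\mid x)\le\chi_t(s)$. If $g_t(x)>g_t(s)$, then $\omega(s)\le2\omega(x)$, because $f_t$ varies by a factor of at most $(11/9)^2$ on $K_i$. In both cases,
$$\omega(s)\,g(x\mid s)\le\omega(s)\chi_t(s)+2\omega(x)\chi_t(x).$$
Integrate over $K_i\times K_i$, use $\nu(K_i)\le1$, and sum over $i$. □

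**Lemma 6.** *In every run, if $I$ is an interval of steps starting at $t_1\ge1$, then*
$$\sum_{t\in I}\chi_t(s_t)\le4\Big(\delta\sqrt{k\Phi_{t_1}}\ \sum_{t\in I}g_{t_1}(s_t)\Big)^{1/2}.$$

*Proof.* Let $\Delta_t(y)=\min\{2\delta,D_t(y)-D_{t+1}(y)\}$ and $\Delta(y)=\sum_{t\in I}\Delta_t(y)$. If $\Delta_t(y)>0$, then $D_{t+1}(y)=\|y-s_t\|$. Hence
$$\Delta(y)^2\le2\sum_{t\in I}\Delta_t(y)\sum_{t'=t_1}^t\Delta_{t'}(y)\le4\delta\sum_{t\in I}\big(D_{t_1}(y)-\|y-s_t\|\big)_+ .$$
Multiplying by $D_{t_1}(y)$ and summing over $y$ gives
$$\sum_yD_{t_1}(y)\Delta(y)^2\le4\delta\sum_{t\in I}g_{t_1}(s_t).$$
We also have $\sum_{t\in I}\chi_t(s_t)\le2\sum_yD_{t_1}(y)\Delta(y)$ and $\sum_yD_{t_1}(y)\le\sqrt{k\Phi_{t_1}}$. Cauchy–Schwarz completes the proof. □

Call a time $t<k$ *typical* if it is good, $R_t<\rho$, and $w_t\le ar_t$. For typical $t$, let $J_t$ be the set of core points in $B_t$. Otherwise let $J_t=\emptyset$.

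**Lemma 7.** *For every fixed $t$, we have $\mathbb E\,\nu(J_t)=\tilde O(k/a)$.*

*Proof.* At a typical time, $u_t\le2ar_t$. So every $x\in J_t$ satisfies
$$g_t(x)>\frac{\Phi_t}{8u_t\ln k}\ge\frac{R^2}{64\lambda\delta a\ln k}.\tag{11}$$

Put $\Lambda=ka^5R^2$. Let $t_0$ be the first time with $\Phi_{t_0}\le\Lambda$. Let $t_1$ be the first time from $t_0$ on with $\mathbb E_{t_1}g_{t_1}(s_{t_1})\le a\Lambda/k$. Set either time to $k$ if it does not occur earlier. The total gain from $t_0$ on is at most $\Lambda$, so $\mathbb E[t_1-t_0]\le k/a$.

Suppose that $t$ is typical. We classify each covered cluster $C_i$ by the step $t'<t$ that first covered it. Note that $s_{t'}\in K_i$, and that $t'$ is zero or good.

*Isolated clusters: $t'=0$ or $D_{t'}(\mu_i)>5\rho$.* The centroids of these clusters are more than $5\rho-\delta\ge4\rho+2\delta$ apart.

A point $y$ with $z(y)\le\rho$ has $D_t(y)\le2\rho$. It can benefit from $x\in K_i$ only if $\|y-\mu_i\|<2\rho+\delta$, which holds for at most one isolated cluster. Its benefit is at most $8\rho\delta$, because $x$ is within $2\delta$ of a seed.

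The points with $z(y)>\rho$ have $D_t(y)\le2z(y)$, so their total cost is $O(ke^{-\rho/2})=O(1/k)$. Thus
$$\sum_{i\text{ isolated}}\int_{K_i}g_t\,d\nu=O(k\rho\delta).$$
By (11), the isolated clusters contribute $\tilde O(ka^3/R)$ to $\nu(J_t)$.

*Exceptional clusters: not isolated, and $t'<t_1$ or $D_{t'}(\mu_i)<10\delta$.* For $h\ge1$, the clusters whose centroids are within $h$ of the seeds cost $O(kh^2)$ in total. So a step $1\le t'<t_0$ covers a non-isolated cluster with probability $O(\ell k\rho^2/\Lambda)=O(\ell/a)$. A good step covers a cluster with $D_{t'}(\mu_i)<10\delta$ with probability $\tilde O(k/\Phi_{t'})$.

Using (10) and $\mathbb E[t_1-t_0]\le k/a$, the expected number of exceptional clusters is $\tilde O(k/a)$. Each contributes at most $1$ to $\nu(J_t)$.

*All other clusters.* Let $I$ be the interval of good steps from $t_1$ on. Each remaining cluster was first covered by a fresh step $t'\in I$. Since gains are non-increasing, $\int_{K_i}g_t\,d\nu\le\xi_{t'}$.

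For $t'\in I$, the inequality $f_{t'}\le f_{t_1}$ and the choice of $t_1$ give
$$\mathbb E_{t'}\,g_{t_1}(s_{t'})\le\ell\int g_{t_1}\,dp_{t'}\le\frac{\ell\Lambda}{\Phi_{t'}}\int g_{t_1}\,dp_{t_1}\le\frac{\ell a\Lambda^2}{k\Phi_{t'}}.$$
By (10), $\mathbb E\sum_{t'\in I}g_{t_1}(s_{t'})=\tilde O(ka^{11}R^2)$.

Membership of $t'$ in $I$ is known before step $t'$. So Lemmas 5 and 6 and Jensen's inequality give
$$\mathbb E\sum_{t'\in I}\xi_{t'}=\tilde O\Big(\big(ka^{5/2}R\cdot ka^{11}R^2\big)^{1/2}\Big)=\tilde O\big(ka^7R^{3/2}\big).$$
By (11), these clusters contribute $\tilde O(ka^8R^{-1/2})$ to $\mathbb E\,\nu(J_t)$.

Since $R=a^{18}$, all three contributions are $\tilde O(k/a)$. □

**Lemma 8.** $\mathbb E\big[N\cdot\mathbf 1[k\text{ good}]\big]=\tilde O\big(k/(aR^2)\big)$.

*Proof.* Let $t_2$ be the first time with $\Phi_{t_2}\le ar_{t_2}R^2$, or $k$ if there is none. Put $j=\lfloor r_{t_2}/a\rfloor$.

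If $k$ is good, then all times are good and all seeds are core points. Every diverted step $t$ is wasted and belongs to one of the five groups below. We bound the expected size of each group, restricted to the event that $k$ is good.

1. *Steps with $t<t_2$.* Here $\Phi_t>ar_tR^2$. By (10), the expected number of wasted steps is $\tilde O(k/(aR^2))$.

2. *Steps with $t_2\le t<t_2+j$.* Over these steps $\sum1/r_t\le2/a$, so (10) gives the same bound.

3. *Steps with $t\ge t_2+j$ and $R_t\ge\rho$.* These exist only if $t_2<k$ and $R_{t_2+j}\ge\rho$. If $j=0$, then $\Phi_{t_2}<a^2R^2<\rho^2/(8\lambda)$, and Lemma 4 rules this out. Otherwise $j\ge r_{t_2}/(2a)$, and Lemma 4 bounds the probability by $k^2e^{-a^2/(16\lambda)}\le k^2(kR)^{-10}$. The expected count is at most $k^3(kR)^{-10}$.

4. *Steps with $w_t>ar_t$.* These have $r_t<w_k/a$, so there are at most $w_k/a$ of them. By (10), $\mathbb E[w_k\mathbf 1[k\text{ good}]]=\tilde O(k/R^2)$.

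5. *All remaining steps.* These are typical, and $s_t\in J_t$. On $J_t$ we have $f_t\le4\lambda\delta^2$, so $\Pr_t[s_t\in J_t]=\tilde O(\nu(J_t)/(r_tR^2))$. Lemma 7 and summation over $t$ give $\tilde O(k/(aR^2))$. □

*Proof of Theorem 2.* We have $\max_iF_k(i)=O(1+R_k^2)$ and $\tau\ge1$. We claim that
$$\mathbb E\big[N(1+R_k^2)\,\mathbf 1[\Phi_k\ge k]\big]=O(k).\tag{12}$$

First consider the runs with $R_k<d/4$. If all seeds have $z\le d/4$, then the seed nearest to $\mu_i$ belongs to $C_i$ for every $i$. All clusters are then covered, so $N=0$. By (8), these runs contribute $O(kd^2\cdot k\ell e^{-d/8})=O(1)$ to (12).

Every other run has $R\le R_k<2R$ for some $R\in\{d/4,d/2,d,\dots\}$. By (9) and Lemma 8, the runs for a given $R$ contribute $\tilde O(kR^{-1/18})$. The sum over $R$ is
$$O\big(k\,(\ell\ln k)^{O(1)}d^{-1/36}\big),$$
which is $O(k)$ when $\kappa$ is large enough. This proves (12).

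Lemmas 2(b) and 1(c) now give $\mathbb E\Phi_k=O(k(1+M_\ell))$. Appendix A shows that $\mathsf{OPT}=\Omega(k)$. Finally,
$$M_\ell\le\int_0^\infty2h\min\{1,\ell\lambda e^{-h}\}\,dh=O(\ln^2\ell).\qquad\square$$

## 5 Approximation Lower Bound of Greedy k-Means++

**Theorem 3.** *Let $k\ge4$ be even, $\ell\ge2$, and $d\ge100(1+\ln\ell)$. There is an instance on which greedy k-means++ has expected approximation ratio $\Omega(\ln^2\ell)$, and whose optimal clusters have the following properties:*

- *They have equal sizes and are symmetric about their centroids.*
- *All distances between centroids lie in $[d,3d]$.*
- *The distance of a point to its centroid has the exponential law of mean $1$, conditioned on $[0,d/100]$.*

The instance is $(O(1),1)$-light, and $d$ may be arbitrarily large. So the bound $O(\ln^2\ell)$ in Theorem 2 is tight. For $d=k^\theta$, the instance is EWW apart from the removal of a tail of mass $e^{-k^\theta/100}$, which keeps the clusters from overlapping.

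The construction uses the greedy rule's preference for tail points that lean toward other clusters. Chen et al. point out this effect, and to our recollection it also drives the earlier lower bound of Bamas et al.

*Proof.* Take orthonormal vectors $e_j,e'_j$ for $j\le k/2$, and write $(j,v)$ for the point $2d\,e_j+v\,e'_j$. *Pair* $j$ consists of two clusters of mass $1$, given by $v=\pm d/2+Z$. Here $Z$ has density proportional to $e^{-|Z|}$ on $[-d/100,d/100]$.

Points $(j,v)$ and $(j',v')$ in different pairs have squared distance $8d^2+v^2+v'^2\in[8d^2,9d^2]$. Points in the same pair have squared distance at most $1.05d^2$. These clusters are optimal (Appendix A), and $\mathsf{OPT}\le2k$.

Consider a step $1\le t\le k/4$. Call a pair *touched* if it contains a seed. The number $h$ of untouched pairs is at least $k/4$. Let $Q$ be the cost of the touched pairs, $v_*$ the smallest $|v|$ of a seed, and $\omega$ the mean of $v^2$ over $X$. Put
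$$P(v)=2\big(8d^2+\omega+\min\{v_*^2,v^2\}\big).$$

Adding a point $(j,v)$ of an untouched pair gives total cost exactly
$$Q+2(\omega+v^2)+(h-1)P(v),$$
which is strictly increasing in $|v|$. Adding a point $(j',v')$ of a touched pair gives total cost at least $Q-2.1d^2+hP(v')$. This is larger whenever $|v'|>|v|$. So a candidate in an untouched pair beats every candidate with a larger $|v|$.

Call a point *deep* if $|v|\le d/2-\ln\ell$. The deep points make up at least a fraction $\frac12(1/\ell-e^{-d/100})\ge1/(4\ell)$ of each cluster. A candidate is therefore deep and in an untouched pair with probability at least
$$\frac12\cdot\frac89\cdot\frac1{4\ell}=\frac1{9\ell}.$$
Hence the seed is deep with probability at least $1-e^{-1/9}\ge1/10$. The expected number of deep seeds is at least $\lfloor k/4\rfloor/10$.

If $j$ seeds are deep, then at least $j$ clusters contain no seed that is not deep. The centroid of such a cluster is at distance at least $\ln\ell$ from all seeds. The points within $\frac12\ln\ell$ of this centroid have mass at least $1-2^{-1/2}$, and each pays at least $\frac14\ln^2\ell$. Thus $\mathbb E\Phi_k=\Omega(k\ln^2\ell)$. □

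## 6 Conclusions

On balanced clusters with slightly more than a second moment, the ratio of greedy k-means++ is bounded independently of $k$ for every fixed $\ell\ge2$. With exponential tails and sufficient separation, its worst value is $\Theta(\ln^2\ell)$.

We have not optimized the factor $\ell^3$ in Theorem 1 or the exponent $\kappa$ in Theorem 2. It remains open whether Theorem 2 holds with a separation that depends on $\ell$ alone. It is also open whether two candidates give a constant ratio for Gaussian mixtures with arbitrary weights.

## A Missing Proofs in Sections 4 and 5

**The bound $\mathsf{OPT}=\Omega(k)$ in Theorem 2.** The open balls of radius $d/2$ about the centroids are disjoint. So at least $k/2$ of them contain at most one optimal center. For such a cluster $C_i$, let $o$ be that center, or $o=\mu_i$ if there is none.

A point $x\in C_i$ with $z(x)\le d/4$ pays at least $\min\{\|x-o\|^2,d^2/16\}\ge\|x-o\|^2/9$. We also have
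$$\int_{C_i}\|x-o\|^2d\nu\ge\int_{C_i}z^2d\nu\ge1/\lambda .$$
The points with $z>d/4$ have $\|x-o\|\le3z$, so they contribute only $O(e^{-d/8})$ to the left side. For $\kappa'$ large, $C_i$ therefore costs $\Omega(1)$. □

**Proof of Corollary 2.** Let $\beta\ge1$ be such that all covariance eigenvalues $\sigma_j^2$ of a cluster are at most $b^2/\beta$. The value $\beta=1$ is always allowed, and $\beta=m$ is allowed for spherical Gaussians. Since $(1-v)^{-1/2}\le e^v$ on $[0,1/2]$,
$$\mathbb E\,e^{\beta z^2/(4b^2)}=\prod_j\Big(1-\frac{\beta\sigma_j^2}{2b^2}\Big)^{-1/2}\le e^{\beta/2}.$$
Taking $\beta=1$ and using $z/b\le1+z^2/(4b^2)$ gives $\mathbb Ee^{z/b}<5$. So the partition is $(\max\{\lambda,5\},b)$-light. Jensen's inequality gives $M_\ell\le2b^2+4b^2(\ln\ell)/\beta$. Now apply Theorem 2. □

**Optimality of the clusters in Theorem 3.** Let $\sigma^2\le2$ be the cost of one cluster about its centroid. Given any $k$ centers, call a center *near* a cluster if it is within $d/10$ of the centroid. A center is near at most one cluster.

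A cluster with no near center costs at least $(0.09d)^2>2\sigma^2$.

A cluster with exactly one near center costs at least $\sigma^2$. This is clear if that center serves all its points. Otherwise some point is at distance at least $0.09d$ from that center. All points of the cluster are then at distance at least $0.07d$ from every center, and $(0.07d)^2>\sigma^2$.

The clusters with two or more near centers are no more numerous than those with none. So the total cost is at least $k\sigma^2$, which the centroids attain. □
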